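# The Approximation Threshold of Label Tree Construction for Sparse Extreme Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based extreme regressors and classifiers train each node on the data points that have a relevant label below its parent. The label tree therefore fixes their training cost. This paper determines how well that cost can be minimized when each point has at most $s$ relevant labels out of $L$.

The main result is that, for every sufficiently large fixed $s$, it is NP-hard to approximate the optimal cost within $2^{\gamma\sqrt{\log s}}$, where $\gamma>0$ is an absolute constant. This holds for binary relevances, even if the algorithm may return any tree and is compared only with balanced trees. The bound is sharp up to the value of $\gamma$: a randomized algorithm attains expected ratio $2^{O(\sqrt{\log s})}$ for arbitrary non-negative relevances, in time polynomial in the input size and $L^{\sqrt{\log s}}$. For $s\le\log L$, the best ratio attainable in randomized quasi-polynomial time is thus $2^{\Theta(\sqrt{\log\log L})}$, unless NP has randomized quasi-polynomial algorithms.

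## 1 Introduction

**Objective**: This paper asks how close an efficient algorithm can come to the cheapest label tree for a sparse dataset. It answers the question up to a constant in the exponent.

**Label trees**: The XReg extreme regressor [16] places $L$ labels in a balanced tree. A training point visits only the paths to its relevant labels. With $O(\log L)$ such labels, it visits $O(\log^2L)$ nodes in any balanced tree, but only $O(\log L)$ nodes if its labels sit together. The numbers of points visiting the nodes also set the budgets of XReg's labelwise inference. XReg tries to bring co-occurring labels together by balanced 2-means clustering, which comes with no approximation guarantee.

**Sparsity**: Minimizing the training cost exactly is NP-hard. The published approximation ratios are $O(\log L)$ and $O(s)$, where $s$ bounds the number of relevant labels per point [6, 8]. At $s=\log L$, neither improves on an arbitrary balanced tree. These results leave open whether sparse data admit a nearly optimal tree construction, or at least a ratio polylogarithmic in $s$.

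**Hardness**: Unless P = NP, neither is possible in polynomial time. The obstacle is that the clusters at different scales of a tree must be nested. This paper builds a gadget in which small clusters can save a constant factor, but only if the large clusters containing them encode a 3-colouring of a graph. Placing $T$ gadgets at $T$ different scales multiplies the savings to $2^{\Omega(T)}$ and needs $s=2^{O(T^2)}$. The only complexity-theoretic input is the standard gap version of 3-colouring.

**Sharpness**: The same trade-off appears on the algorithmic side. An optimal tree can be flattened to about $\sqrt{\log s}$ levels. A linear program for such shallow hierarchies can then be rounded with a total loss of $2^{O(\sqrt{\log s})}$.

**Contributions**: This paper: (a) proves NP-hardness of ratio $2^{\gamma\sqrt{\log s}}$ for large fixed $s$, which also rules out every constant ratio for the unrestricted problem unless P = NP; (b) proves hardness of ratio $2^{\gamma\sqrt{\log\log L}}$ for $s\le\log L$ under quasi-polynomial reductions; and (c) matches both bounds, up to $\gamma$, with a randomized algorithm that is polynomial in the first case and quasi-polynomial in the second. The results concern worst-case computational cost and make no claim about prediction accuracy.

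## 2 Related Work

**Extreme classification and regression**: Probabilistic label trees [11], Parabel [15] and XReg [16] share the training scheme studied here. Baharav et al. [3] study trade-offs between expected depth and precision in such trees.

**Training cost**: The closest work is that of Busa-Fekete et al. [6]. They formalize the training cost, prove NP-hardness, give an $O(\log L)$ approximation, and treat the multi-class and nested cases. They note that the problem on binary trees is the binary merging problem of Ghosh et al. [8], who gave the $O(\log L)$ and $O(s)$ approximations for it. Neither paper gives an inapproximability factor. The theorems below apply to both formulations.

**Techniques**: The reduction starts from Petrank's gap theorem [14]. It uses the classical sparsity of small subsets of a cube [9] and Baker's shifting argument [4]. Accumulating a gap over the levels of a tree is in the spirit of Halperin and Krauthgamer [10], although the construction here is different.

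The algorithm draws on height reduction [17], labelling relaxations [12], the use of random walks to locate small clusters [1, 2], and the Green metric [5]. Its rounding is that of Garg, Konjevod and Ravi [7], applied to an enlarged tree and analysed by Lyons' second moment method [13].

## 3 Label Tree Cost

**Notation**: Logarithms are to base 2 unless marked otherwise. A dataset has $N$ points, $L\ge2$ labels and rational relevances $y_{il}\ge0$. Each point has at most $s\ge2$ non-zero relevances. For a set $S$ of labels, let

$$f(S)=\sum_{i=1}^N\max_{l\in S}y_{il}.$$

For binary relevances, this counts the points with a relevant label in $S$. In general it weights each point by its largest relevance in $S$, which is the value XReg attaches to a subtree.

A label tree has the labels as its leaves, and $S_v$ is the set of labels below node $v$. A binary tree is *balanced* if the leaf counts of any two siblings differ by at most one.

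**Training cost**: The training work of a tree is $\sum_{v\ne\text{root}}f(S_{\text{parent}(v)})$. Replacing each node by a binary tree on its children at most doubles the work. On a binary tree, the work lies between $2/3$ and $2$ times

$$\operatorname{cost}(\mathcal T)=\sum_{v\in\mathcal T}f(S_v).$$

It therefore suffices to study OPT, the least cost of a binary tree. All ratios transfer to the work of trees of arbitrary degree, up to a constant factor.

**Coverage functions**: A coverage function has the form $F(S)=\sum_e\omega_e\mathbf 1[e\cap S\neq\emptyset]$, for sets $e$ called hyperedges and weights $\omega_e>0$. Its *arity* is $\max|e|$. The function $f$ is a coverage function of arity at most $s$, whose hyperedges are the level sets of the relevance vectors. Conversely, a coverage function with integer weights describes a binary dataset.

A probability measure is a coverage function of arity one. The *hitting function* $S\mapsto\Pr[E\cap S\ne\emptyset]$ of a random set $E$ is also a coverage function.

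For a partition $P$, write $F(P)=\sum_{S\in P}F(S)$. Coarsening $P$ cannot increase this value. The product $F\otimes F'$ has hyperedges $e\times e'$ with weights $\omega_e\omega'_{e'}$. It satisfies $(F\otimes F')(P\times P')=F(P)F'(P')$ and

$$(F\otimes F')(S)=\sum_{e'}\omega'_{e'}\,F\big(\{x:(x,x')\in S\text{ for some }x'\in e'\}\big).\tag{1}$$

By (1), inequalities between coverage functions that hold on all sets are preserved under products.

**Main results**: Proofs of all statements are in Appendix A.

**Theorem 3.1.** *There is an absolute constant $\gamma>0$ with the following property. Given a dataset with binary relevances and a number $\theta>0$, consider the problem of distinguishing between:*

- *some balanced tree has cost at most $\theta$;*
- *every binary tree has cost at least $R\theta$.*

*(a) For every sufficiently large fixed $s$, the problem is NP-hard with $R=2^{\gamma\sqrt{\log s}}$.*

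*(b) On datasets with $s\le\log L$, it is NP-hard under deterministic quasi-polynomial reductions with $R=2^{\gamma\sqrt{\log\log L}}$.*

**Theorem 3.2.** *For arbitrary non-negative relevances, a randomized algorithm finds a binary tree, not necessarily balanced, of expected cost at most $2^{O(\sqrt{\log s})}\,\mathrm{OPT}$. Its running time is polynomial in the input size and $L^{\sqrt{\log s}}$.*

## 4 Hardness of Label Tree Construction

The reduction has three stages. A graph yields a gap between two coverage functions. That gap is turned into a gap for nested partitions, and then into a gap for trees.

### 4.1 Two Coverage Functions

Petrank [14] proved that, for some constant $\varepsilon\in(0,1)$, it is NP-hard to distinguish 3-colourable graphs from *far* graphs. A graph is far if every 3-colouring leaves at least an $\varepsilon$ fraction of its edges monochromatic.

Let $\Gamma$ be an instance without isolated vertices, and put $V=V(\Gamma)\times\mathbb Z_3$. Draw a *test pair* as follows. Choose a uniform oriented edge $(u,u')$ and a uniform $a\in\mathbb Z_3$. Then output $\{(u,a),(u',a)\}$ or $\{(u,a),(u,a+1)\}$ with equal probability.

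This experiment has $n=12|E(\Gamma)|\ge|V|$ equally likely outcomes. Both members of the pair have the same law $\mu$. Let $g$ be the hitting function of the test pair, and define

$$\psi(Z)=\tfrac{19}{12}\mu(Z)+\tfrac14\big(2\mu(Z)-\mu(Z)^2\big).$$

The bracket is the hitting function of two independent samples from $\mu$, so $\psi$ is a coverage function of arity two.

**Lemma 4.1.** *If $\Gamma$ is 3-colourable, then $V$ splits into three classes, each with $\psi=2/3$, such that every test pair meets two classes. If $\Gamma$ is far, then $g(Z)\le(1-\varepsilon/50)\psi(Z)$ for every $Z\subseteq V$.*

### 4.2 Nested Partitions

Fix a large integer $T$ and put $\eta=2^{-T}$. Let $r$ be the least integer with $(1-\varepsilon/50)^r\le\eta$, so that $T\le r=O(T)$. Set

$$M=2^r,\qquad\Lambda=M^4,\qquad b_t=\Lambda^t\,2^T\lceil\log n\rceil,\qquad d_t=4Tb_t\qquad(0\le t\le T).$$

Below, $\operatorname{poly}(T)$ denotes a polynomial that does not depend on $\Gamma$.

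A *line* of the grid $\mathbb Z_q^d$ always means an axis-parallel line, and $\ell_{q,d}$ is the hitting function of a uniform line. Write $|z|$ for the sum of the coordinates of $z$ modulo $q$. It takes each value exactly once on each line. The next lemma says that a small subset of a grid rarely meets a line twice.

**Lemma 4.2.** *Every $Q\subseteq\mathbb Z_q^d$ with $|Q|\le2^b$ can be ordered so that each $z\in Q$ is the last point of $Q$ on all but at most $b$ of the $d$ lines through $z$.*

**Sites and threads**: A *site* is a pair $j=(v,z)\in V^r\times\mathbb Z_M^{d_0}$. Draw $r$ independent test pairs and list the $M$ elements of their Cartesian product as $\tau(0),\dots,\tau(M-1)$. A *thread* $J=(\tau,\lambda)$ consists of one of the $n^r$ outcomes $\tau$ and a line $\lambda$ of $\mathbb Z_M^{d_0}$. It contains the $M$ sites $(\tau(|z|),z)$ with $z\in\lambda$.

**Rows and columns**: For $1\le t\le T$, the set $X_t$ has two kinds of elements:

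- *rows* $(i,J)$, where $i$ is a point of $\mathbb Z_M^{d_t}$ and $J$ is a thread;
- *columns* $(I,j)$, where $I$ is a line of $\mathbb Z_M^{d_t}$ and $j$ is a site.

An independent uniform line $I$ and thread $J$ define a random set of $2M$ elements,

$$E_t=\{(i,J):i\in I\}\cup\{(I,j):j\in J\}.$$

Let $H_t$ be its hitting function, and let $\pi_t$ be the law of a uniform element of $E_t$. On the columns $(I,(v,z))$ define $\varphi_t=\mathrm{unif}\otimes\psi^{\otimes r}\otimes\ell_{M,d_0}$, where unif denotes a uniform probability measure. The function $\varphi_t$ ignores rows.

On $X=X_1\times\dots\times X_T$ define

$$F_0=(2M)^{-T}H_1\otimes\dots\otimes H_T,$$

$$F_t=\frac\eta M\,H_1\otimes\dots\otimes H_{t-1}\otimes\varphi_t\otimes\pi_{t+1}\otimes\dots\otimes\pi_T\qquad(1\le t\le T).$$

The function $F_0$ rewards a partition for pairing rows with columns. By Lemma 4.2, the rows of $E_t$ mostly lie in different small blocks, so pairing forces the columns to spread over many blocks too. The function $F_t$ charges for this spreading, and a 3-colouring keeps the charge small.

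**Lemma 4.3.** *Suppose $\Gamma$ is far. Let $P_0,\dots,P_T$ be partitions of $X$ such that $P_0$ refines all the others and the blocks of $P_t$ have size at most $2^{b_t}$. Then $\sum_{t=0}^TF_t(P_t)\ge1/2$.*

**Lemma 4.4.** *Suppose $\Gamma$ is 3-colourable. There are successively coarser partitions $P_0,\dots,P_T$ of $X$ such that:*

1. *$F_t(P_t)\le(3/4)^T$ for all $t$.*
2. *$F_t(P_k)\le\eta\Lambda^{t-k}$ for $k<t$. The bound for $k=0$ also holds for the partition into singletons.*
3. *The logarithm of the largest block size is at most $\operatorname{poly}(T)\log n$ for $P_0$, and at most $\operatorname{poly}(T)\,b_{t-1}$ for $P_t$ with $t\ge1$.*

### 4.3 From Partitions to Trees

A tree pays the same function at every scale, whereas Section 4.2 uses a different function at each scale. Extra coordinates make $F_t$ negligible once its scale has passed.

Put $\sigma=\Lambda^{T+1}$ and $\Omega_t=\mathbb Z_\sigma^{2b_t}$. The label set is $X\times\Omega_0\times\dots\times\Omega_T$. Let $f_t$ be the product of $F_t$ on $X$, of $\sigma^{-1}\ell_{\sigma,2b_t}$ on $\Omega_t$, and of unif on every other $\Omega_{t'}$. The dataset is a scaled copy of

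$$f=\sum_{t=0}^Tf_t/b_t.$$

**Lemma 4.5.** *If $\Gamma$ is far, every binary tree has cost at least $1/8$. If $\Gamma$ is 3-colourable, some balanced tree has cost at most $\operatorname{poly}(T)(3/4)^T$.*

The arity of $f$ is $2^{O(T^2)}$, which leads to Theorem 3.1.

## 5 A Matching Algorithm

### 5.1 Addresses

Write $f$ as a coverage function of arity at most $s$. Put $w_l=f(\{l\})$ and $w(S)=\sum_{l\in S}w_l$, and let $W$ be the total weight. Then

$$f(S)\le w(S)\le sf(S),\qquad W\le\mathrm{OPT}.$$

Labels of weight zero can be attached in one subtree at a new root, at extra cost at most OPT. So assume that all $w_l>0$. Let $h\ge2$ be the least integer with $2^{h^2}>s$, and put $K=2^h$.

Consider the following walk on labels. From $l$, choose a hyperedge $e\ni l$ with probability $\omega_e/w_l$, and move to a uniform member of $e$. Let $\Pi$ be its transition matrix, and define

$$G=\sum_{k\ge0}2^{-k-1}\Pi^k,\qquad\rho(a,b)=-\log\min\{G(a,b),G(b,a)\}.$$

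An *address* of label $l$ is a sequence of labels $(c_1,\dots,c_h)$ with $c_h=l$ and every $\rho(c_{t-1},c_t)$ finite. A non-empty prefix $u=(c_1,\dots,c_t)$ receives the length

$$\operatorname{len}(u)=\begin{cases}1+\lceil\log(W/w_{c_1})\rceil,&t=1,\\1+\lceil\rho(c_{t-1},c_t)\rceil,&t\ge2.\end{cases}$$

The *total length* of an address is the sum of the lengths of its prefixes.

**Lemma 5.1.** *Give each label an address, and let $S_u$ be the set of labels whose address starts with $u$. One can efficiently build a binary tree of cost at most $W+\Phi$, where $\Phi=\sum_u\operatorname{len}(u)f(S_u)$.*

### 5.2 Relaxation and Rounding

Let each label $l$ choose a distribution $x_l$ over its addresses, and let $x_{l,u}$ be the probability of prefix $u$. The algorithm solves the linear program

$$\mathrm{LP}=\min_x\ \sum_u\operatorname{len}(u)\sum_e\omega_e\max_{l\in e}x_{l,u}.$$

**Lemma 5.2.** $\mathrm{LP}\le2^{O(h)}\,\mathrm{OPT}$.

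**Lemma 5.3.** *From an optimal $x$, one can sample addresses with $\mathbb E\,\Phi\le2^{O(h)}\,\mathrm{LP}$, in time polynomial in the size of the program.*

## 6 Conclusions

Unless NP has randomized polynomial-time algorithms, the best approximation ratio for label tree construction with large fixed sparsity $s$ is $2^{\Theta(\sqrt{\log s})}$. This is smaller than every power of $s$ and larger than every power of $\log s$. The lower bound applies to every efficient clustering method, including those used in current tree-based regressors. The constant in the exponent and the threshold for unrestricted $s$ are not determined here. The algorithm serves to locate the threshold and has not been evaluated empirically.

## A Theorems and Proofs

### A.1 Hardness

**Proof of Lemma 4.1.** Given a proper colouring $\mathrm{col}:V(\Gamma)\to\mathbb Z_3$, classify $(u,a)$ by $a-\mathrm{col}(u)$. Every test pair meets two classes. Each class has $\mu=1/3$ and hence $\psi=2/3$.

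Now let $\Gamma$ be far and fix $Z$. Write $m=\mu(Z)$ and $Z_u=\{a:(u,a)\in Z\}$. For a uniform oriented edge $(u,u')$, put

$$p_0=\Pr[Z_u=\emptyset],\qquad p_1=\Pr[Z_u\cap Z_{u'}\ne\emptyset],\qquad p_2=\Pr[|Z_u|\ge2].$$

Let $\beta$ be the probability that the test pair lies inside $Z$. Then $\beta\ge(p_1+p_2)/6$. Also $3m=\mathbb E|Z_u|\le1-p_0+2p_2$.

Colour each $u$ by an element of $Z_u$, or arbitrarily if $Z_u$ is empty. Since $\Gamma$ is far,

$$\varepsilon\le2p_0+p_1\le2(1-3m)+4p_2+p_1\le2(1-3m)+24\beta.$$

Using $\beta\ge m\beta$, we obtain

$$g(Z)=2m-\beta\le2m+\frac{m(1-3m)}{12}-\frac{\varepsilon m}{24}=\psi(Z)-\frac{\varepsilon m}{24}.$$

The claim follows from $\psi(Z)\le25m/12$. ∎

**Proof of Lemma 4.2.** We show by induction that every non-empty $Q$ has a point lying on at most $\log|Q|$ lines that contain another point of $Q$. This is clear if $|Q|=1$.

Otherwise choose a coordinate that is not constant on $Q$. Its smallest non-empty slice has size at most $|Q|/2$, so induction gives a point with at most $\log|Q|-1$ such lines inside the slice. Only one line through that point leaves the slice.

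Put this point first and order the remaining points recursively. ∎

**Proof of Lemma 4.3.** For each $t\ge1$, define two families of grid subsets and order each subset by Lemma 4.2.

- For $S\in P_t$, let $Q_t(S)$ contain the points $i$ such that some element of $S$ has a row $(i,\cdot)$ as its $t$-th coordinate.
- For $B\in P_0$, let $Q'_t(B)$ contain the points $z$ such that some element of $B$ has a column $(\cdot,(\cdot,z))$ as its $t$-th coordinate.

Draw $E_1,\dots,E_T$ independently, from lines $I_t$ and threads $J_t=(\tau_t,\lambda_t)$. Put $E=E_1\times\dots\times E_T$. For $x\in E$, let $P_t(x)$ denote its block in $P_t$. *Discard* $x$ if one of the following holds for some $t\ge1$.

- (a) $x_t=(i,J_t)$ is a row, and $i$ is not the last point of $Q_t(P_t(x))$ on $I_t$.
- (b) $x_t=(I_t,(v,z))$ is a column, and $z$ is not the last point of $Q'_t(P_0(x))$ on $\lambda_t$.
- (c) $x_t$ is a row, (a) fails at $t$, and $P_t(x)$ meets the set

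$$D=E_1\times\dots\times E_{t-1}\times\{(I_t,j):j\in J_t\}\times\{x_{t+1}\}\times\dots\times\{x_T\}.$$

*Surviving elements lie in distinct blocks of $P_0$.* Suppose that survivors $x\ne x'$ share a block of $P_0$, and hence a block of every $P_t$. Let $t$ be the largest coordinate where they differ.

If $x_t$ and $x'_t$ are both rows, the failure of (a) makes them equal. If both are columns, the failure of (b) gives them the same $z$, and $z$ determines the site of $J_t$. If $x_t$ is a row and $x'_t$ is a column, then $x'\in D$, so (c) discards $x$. Each case is a contradiction.

Since $|E|=(2M)^T$, a uniform $x\in E$ therefore satisfies

$$F_0(P_0)\ge\Pr[x\text{ survives}].\tag{2}$$

*Events (a) and (b).* Condition on $x$. If $x_t$ is a row, the direction of $I_t$ is uniform. If $x_t$ is a column, the direction of $\lambda_t$ is uniform, because $v=\tau_t(|z|)$ does not depend on that direction. By Lemma 4.2, events (a) and (b) at $t$ have probabilities at most $b_t/d_t$ and $b_0/d_0$. Both bounds equal $1/(4T)$.

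*Event (c).* Condition on the draws defining $E_1,\dots,E_t$ and on $x_{t+1},\dots,x_T$. This fixes $D$. For each block $S\in P_t$ that meets $D$, at most one point of $Q_t(S)$ is last on $I_t$. So $S$ accounts for at most one of the $2M$ equally likely values of $x_t$. Removing the conditioning gives

$$\Pr[\text{(c) at }t]\le\frac1{2M}\sum_{S\in P_t}\Pr[S\cap D\ne\emptyset].$$

The sites of $J_t$ lie in the product of the image of $\tau_t$ with $\lambda_t$. The hitting function of $\{(I_t,j):j\in J_t\}$ is therefore at most $\mathrm{unif}\otimes g^{\otimes r}\otimes\ell_{M,d_0}$. By Lemma 4.1, equation (1) and the choice of $r$, this is at most $\eta\varphi_t$.

Applying (1) again gives $\Pr[S\cap D\ne\emptyset]\le MF_t(S)$. Thus (c) at $t$ has probability at most $F_t(P_t)/2$.

A union bound in (2) now gives $F_0(P_0)\ge\frac12-\sum_{t\ge1}F_t(P_t)$. ∎

**Proof of Lemma 4.4.** The classes of Lemma 4.1 split $V^r$ into $3^r$ product classes, whose $\psi^{\otimes r}$ values sum to $M$. The $M$ elements of any $\tau$ lie in distinct product classes.

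Map the product classes independently and uniformly to $\mathbb Z_M$. On average, the elements of $\tau$ then miss $M(1-1/M)^M\le M/2$ values. Fix a resulting map $\chi:V^r\to\mathbb Z_M$ that achieves this bound on average over $\tau$.

Partition $X_t$ into *stars*, one for each $i\in\mathbb Z_M^{d_t}$. The star of $i$ contains all rows $(i,J)$, and all columns $(I,(v,z))$ with $i\in I$ and $|i|=\chi(v)$.

Refine each star into *cells*. The cell $(i,j)$ contains the columns of the star that have site $j$. A row $(i,J)$ joins the cell $(i,j)$ for one site $j=(v,z)\in J$ with $\chi(v)=|i|$. If there is no such site, the row forms a cell alone.

Let $P_0$ be the product of the cell partitions. For $k\ge1$, let $P_k$ use the one-block partition in coordinates below $k$, stars in coordinate $k$, and cells above $k$. These partitions are successively coarser.

*Item 1.* In $E_t$, a row $(i,J)$ that joined a cell $(i,j)$ shares it with the column $(I,j)$. So $E_t$ meets at most $3M/2$ cells on average, and $F_0(P_0)\le(3/4)^T$.

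For fixed $I$, the stars split the columns according to $\chi(v)$ alone. This is coarser than the split by product class, so $\varphi_t$ sums to at most $M$ over the stars. Hence $F_t(P_t)\le\eta\le(3/4)^T$ for $t\ge1$.

*Item 2.* On any partition, each $H_{t'}$ sums to at most $2M$ and each $\pi_{t'}$ sums to 1. The function $\varphi_t$ sums to at most $(25/12)^rM\le M^3$. On the one-block partition, $H_{t'}$ equals 1. Hence

$$F_t(P_k)\le\eta(2M)^{t-k}M^2\le\eta\Lambda^{t-k}.$$

For $k=0$, the same calculation applies to singletons.

*Item 3.* A cell has at most $d_T+n^rd_0$ elements, and $d_T\le2^{O(T^2)}\log n$. This gives the bound for $P_0$.

There are at most $n^rd_0M^{d_0}$ threads and at most $n^rM^{d_0}$ sites. So the logarithm of the size of a star is at most $\operatorname{poly}(T)b_0$, and $\log|X_t|\le\operatorname{poly}(T)b_t$. Adding over the coordinates gives the bound for $P_t$. ∎

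**Proof of Lemma 4.5.** *Far graphs.* Let $Q\subseteq\Omega_t$ have size at most $2^{b_t}$, and order it by Lemma 4.2. Choose a uniform line and a uniform point on it. The probability that this point is the last point of $Q$ on the line is exactly $\sigma^{-1}\ell_{\sigma,2b_t}(Q)$. By the lemma, it is at least $\mathrm{unif}(Q)/2$.

For a label set $S$ and $\xi\in\Omega_0\times\dots\times\Omega_T$, let $S^\xi=\{x:(x,\xi)\in S\}$. Equation (1) now gives, for uniform $\xi$,

$$f_t(S)\ge\tfrac12\,\mathbb E_\xi F_t(S^\xi)\qquad\text{whenever }|S|\le2^{b_t}.\tag{3}$$

Take any binary tree $\mathcal T$ and a uniform integer $\zeta$ modulo $b_T$. Call a node *$t$-marked* if it is the root or its depth is congruent to $\zeta$ modulo $b_t$. Let $R_t$ group the labels by their nearest $t$-marked ancestor, where a leaf counts as its own ancestor.

Each label is at distance less than $b_t$ from that ancestor, so the blocks of $R_t$ have size at most $2^{b_t}$. Since $b_0$ divides $b_t$, the partition $R_0$ refines $R_t$.

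A non-root node is $t$-marked with probability $1/b_t$. At the root, $f_t$ equals $F_t(X)/\sigma\le1/\sigma$, since $\psi(V)<2$. By monotonicity of $f_t$,

$$\mathbb E_\zeta\sum_tf_t(R_t)\le\operatorname{cost}(\mathcal T)+(T+1)/\sigma.$$

By (3), and Lemma 4.3 applied to each slice $\xi$, the left side is at least $1/4$. Hence $\operatorname{cost}(\mathcal T)\ge1/8$.

*Colourable graphs.* Define successively coarser partitions $R_{-1},\dots,R_{T+1}$ of the labels. The first consists of singletons and the last has one block. For $0\le k\le T$, the partition $R_k$ is the product of:

- the partition $P_k$ of Lemma 4.4 on $X$;
- the one-block partition on $\Omega_t$ for $t<k$;
- singletons on $\Omega_t$ for $t\ge k$.

Let $B_k$ be the largest block size of $R_k$. We have $\log|\Omega_t|\le\operatorname{poly}(T)b_t$ and $\log|X|\le\operatorname{poly}(T)b_T$. Together with item 3, these give

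$$\log B_0\le\operatorname{poly}(T)\,2^{-T}b_0,\qquad\log B_{k+1}\le\operatorname{poly}(T)\,b_k\quad(0\le k\le T).\tag{4}$$

For $0\le k\le T$, we have $f_t(R_k)=F_t(P_k)$ when $t\ge k$. When $t<k$, we have $f_t(R_k)=F_t(P_k)/\sigma\le1/\sigma$. Items 1 and 2 therefore give

$$b_kf(R_k)=\sum_t\Lambda^{k-t}f_t(R_k)\le T/\Lambda+(3/4)^T+T\eta,\qquad b_0f(R_{-1})\le1+T\eta.\tag{5}$$

Order the labels so that every block of every $R_k$ is an interval. Build a balanced tree by repeatedly halving intervals in this order.

The nodes at depth $d$ are disjoint intervals of size at least $m_d=\max\{1,\lfloor L/2^d\rfloor\}$. Let $k\le T$ be the largest index with $B_k\le m_d$. Each block of $R_k$ meets at most two of these intervals, so depth $d$ costs at most $2f(R_k)$. At most $\log B_{k+1}+2$ depths have the same $k$. By (4) and (5), the total cost is at most

$$2\sum_{k=-1}^T(\log B_{k+1}+2)f(R_k)\le\operatorname{poly}(T)(3/4)^T.\qquad∎$$

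**Proof of Theorem 3.1.** The arity of $f$ is at most $(2M)^{T+1}\sigma=2^{O(T^2)}$. The label set and all the uniform sample spaces in the construction have size at most $2^{\operatorname{poly}(T)b_T}$. The weights have a common denominator of that order.

Scale by this denominator and repeat each hyperedge according to its weight. For an absolute constant $C$, this gives a binary dataset with at most $2^{CT^2}$ relevant labels per point. Its size and construction time are at most $n^{2^{CT^2}}$.

Take $\theta$ to be the scaled upper bound of Lemma 4.5. For large $T$, the gap between the two cases is at least $2^{T/3}$.

For (a), take $T=\lfloor\sqrt{(\log s)/C}\rfloor$. The reduction is polynomial for fixed $s$.

For (b), take $T=\lfloor\sqrt{(\log\log n)/C}\rfloor$. The arity is at most $\log n$, and $\log n\le\log L\le\log^2n$. The reduction is quasi-polynomial and $T=\Omega(\sqrt{\log\log L})$. ∎

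### A.2 The Algorithm

The row $G(a,\cdot)$ is the law of the endpoint of a walk from $a$ that stops with probability $1/2$ before each step. In particular, it sums to one. Four further facts will be used:

$$G(a,a)\ge\tfrac12,\quad w_aG(a,b)=w_bG(b,a),\quad\Pi G\le2G,\quad G(a,b)\ge G(a,l)G(l,b).\tag{6}$$

The first is immediate, and the second is reversibility. The third holds entrywise because $2G=\mathrm{Id}+\Pi G$. For the fourth, the walk visits $l$ with probability at least $G(a,l)$ and starts afresh at its first visit. The fourth fact implies the triangle inequality for $\rho$.

**Proof of Lemma 5.1.** The chosen addresses form a trie with one leaf per label. The children $u$ of any trie node satisfy Kraft's inequality $\sum_u2^{-\operatorname{len}(u)}\le1$. Replace the edges to these children by a binary prefix code with those lengths.

By subadditivity of $f$, the non-root nodes of this code tree cost at most $\sum_u\operatorname{len}(u)f(S_u)$. The overall root costs at most $W$. Suppressing nodes with one child only lowers the cost. ∎

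**Proof of Lemma 5.2.** *Step 1: a shallow hierarchy.* Process an optimal binary tree from the leaves upwards, creating label sets called packages. Each leaf hosts its singleton, a package of level 0.

At an internal node $v$, do the following for $t=1,\dots,h$ in turn. Let $U$ be the union of the level-$(t-1)$ packages that are hosted in the subtree of $v$ and have no parent yet. If $U\ne\emptyset$ and $w(U)\ge K^tf(U)$, create the level-$t$ package $U$ at $v$ and make it their parent.

No level-$h$ package is created, because $K^h>s$. At the end, make the set of all labels, hosted at the root, the parent of all parentless packages.

Write $A^+$ for the parent of a package $A$, and $\delta_A$ for the tree distance between their hosts. Each node hosts at most $h$ packages, so $\sum_Af(A)\le h\,\mathrm{OPT}$.

After an internal node $v$ is processed, its subtree may still contain parentless packages of level $t-1$. They are disjoint and their union $U$ failed the test. Their $f$ values thus sum to at most $w(U)/K^{t-1}\le Kf(S_v)$. The bound $Kf(S_v)$ also holds at leaves. Summing over $v$ and $t$ gives $\sum_A\delta_Af(A)\le hK\,\mathrm{OPT}$.

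Consider a family of siblings, and let $\Sigma$ be the sum of their $f$ values. They satisfy $\sum_A4^{-\delta_A}\le2h$ and $w(A^+)/w(A)\le s\Sigma/f(A)$. By Gibbs' inequality,

$$\sum_Af(A)\log\frac{w(A^+)}{w(A)}\le\sum_Af(A)\big(\log(2hs)+2\delta_A\big).$$

Pad the hierarchy with copies of singletons so that every label $l$ has a chain $A_0\supseteq A_1\supseteq\dots\supseteq A_h=\{l\}$, where $A_0$ is the root. The padding adds at most $hW$ to the following sum, so

$$\Psi:=\sum_{A\ne\text{root}}f(A)\Big(1+\log\frac{w(A^+)}{w(A)}\Big)\le2^{O(h)}\,\mathrm{OPT}.$$

*Step 2: fractional addresses.* Let $p=\lceil\log(2hs^2)\rceil=O(h^2)$. For a non-root $A$ and $l\in A$, put

$$Z_{A,l}=\sum_{c\in A}w_cG(l,c)^{1/p}\ge w_l/2.$$

Let $q_{A,l}$ be the distribution proportional to $w_cG(l,c)^{1/p}$ on those $c\in A$ with $G(l,c)^{1/p}\ge w_l/(4w(A))$. The excluded terms sum to at most $w_l/4$, so

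$$q_{A,l}(c)\le2w_cG(l,c)^{1/p}/Z_{A,l}.\tag{7}$$

By (6), every $c$ in the support satisfies $\rho(l,c)\le2p\,(1+\log(w(A)/w_l))$ and $w_l/w_c\le2^{\rho(l,c)}$.

Let $l$ draw $c_t$ from $q_{A_t,l}$, independently along its chain. The preceding bounds and the triangle inequality give

$$\operatorname{len}(c_1,\dots,c_t)\le6p\Big(1+\log\frac{w(A_{t-1})}{w_l}\Big).\tag{8}$$

*Step 3: labels of one hyperedge choose alike.* Put $G_e(c)=\max_{l'\in e}G(l',c)$ and $Z_{A,e}=\sum_{c\in A}w_cG_e(c)^{1/p}$. Call $l\in e$ *good for $e$* if $Z_{A,e}\le2Z_{A,l}$ for every non-root $A$ on its chain.

Draw $e\ni l$ with probability $\omega_e/w_l$. By (6),

$$\mathbb E\,G_e(c)\le s(\Pi G)(l,c)\le2sG(l,c).$$

Apply Jensen's inequality with the probability weights $w_cG(l,c)^{1/p}/Z_{A,l}$. This yields $\mathbb E(Z_{A,e}/Z_{A,l})^p\le2s$. By Markov's inequality and a union bound, $l$ fails to be good with probability at most $2sh2^{-p}\le1/s$.

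By (8), the pairs $(l,e)$ that are not good contribute at most

$$\frac{6ph}s\sum_lw_l\Big(1+\log\frac W{w_l}\Big)\le6ph\Psi$$

to the objective. The inequality telescopes each logarithm along its chain and uses $w(A)\le sf(A)$.

For good $l\in e\cap A$, equation (7) bounds $q_{A,l}$ by four times the probability distribution $w_cG_e(c)^{1/p}/Z_{A,e}$, which does not depend on $l$. Labels in a node $A$ of depth $t$ share their first $t$ non-root ancestors. Hence

$$\sum_{u\text{ with }t\text{ symbols}}\ \max_{\text{good }l\in e\cap A}x_{l,u}\le4^t.$$

By (8), the good pairs contribute at most

$$6p\,4^h\sum_{A\ne\text{root}}\ \sum_{e:\,e\cap A\ne\emptyset}\omega_e\max_{l\in e\cap A}\Big(1+\log\frac{w(A^+)}{w_l}\Big).$$

Telescope the logarithm along the chain from $A$ down to the maximizing label. Every node on that chain meets $e$, and each node is charged by at most $h$ choices of $A$. The double sum is therefore at most $h\Psi$. The whole objective is at most $2^{O(h)}\mathrm{OPT}$. ∎

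**Proof of Lemma 5.3.** Let $D_l$ be the expected total length of an address under $x_l$. Since $|e|\le s$,

$$\sum_lw_lD_l\le s\,\mathrm{LP}.\tag{9}$$

Condition each $x_l$ on total length at most $2D_l$. This at most doubles the objective. From now on, $x$ denotes the conditioned solution.

*One round.* When $x_{l,u}>0$, put $k_{l,u}=\lfloor\log_K(1/x_{l,u})\rfloor$. Then $x_{l,u}\le K^{-k_{l,u}}\le Kx_{l,u}$.

Label $l$ *decorates* a prefix $u$ with the non-decreasing sequence $(k_1,\dots,k_t)$ of these integers along $u$. Set $k_0=0$. The decorated prefixes of all labels form a tree, in which equal prefixes with equal decorations are identified.

Keep each non-root node independently with probability $K^{k_{t-1}-k_t}$. A node is *alive* if it and all its non-root ancestors are kept, which has probability $K^{-k_t}$. A label without an address takes any address in its support whose decorated version is alive.

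Let $Y_l=\sum_ax_{l,a}K^{k_{l,a}}\mathbf 1[a\text{ is alive}]$, summed over the decorated addresses in the support of $l$. Then $\mathbb EY_l=1$. Grouping pairs of addresses by their longest common prefix gives

$$\mathbb EY_l^2\le\sum_ux_{l,u}^2K^{k_{l,u}}\le\sum_ux_{l,u}=h+1,$$

where the sums include the empty prefix. So $l$ finds an address with probability at least $1/(h+1)$.

Run $(h+1)\lceil\ln s\rceil$ independent rounds. A label remains without an address with probability at most $1/s$, and then takes any address in its support. By (9), such labels add at most $2\,\mathrm{LP}$ to $\mathbb E\Phi$. By subadditivity, it remains to bound the expected cost of one round.

*Wild addresses.* Fix $e$ and put $\bar x_u=\sum_{l\in e}x_{l,u}$. For $l\in e$ and an address in its support with prefixes $u_0,\dots,u_h$, let

$$R_t=\bar x_{u_t}/x_{l,u_t}.$$

Then $R_t\ge1$ and $R_0\le s$. Under $x_l$, the conditional mean of $R_t/R_{t-1}$ given $u_{t-1}$ is at most 1. Hence $\prod_t\max\{1,R_t/R_{t-1}\}$ has mean at most $2^h=K$.

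Call the address *wild for $e$* if this product exceeds $sK^2$. Wild addresses have $x_l$-probability at most $1/(sK)$, so the expected number of them that are alive is at most $1/s$. By (9), they cost at most $2\,\mathrm{LP}$ per round, summed over all $e$.

*The remaining addresses.* If an address is not wild, the increases of $\log_KR_t$ sum to at most $h+2$. Since $R_h\ge1$ and $R_0\le s<K^h$, the decreases sum to at most $2h+2$.

Put $m_t=\lfloor\log_K(\bar x_{u_{t-1}}/\bar x_{u_t})\rfloor$, which depends only on $e$ and $u_t$. Then

$$\sum_t|k_t-k_{t-1}-m_t|\le2h+\sum_t\Big|\log_K\frac{R_t}{R_{t-1}}\Big|\le5h+4\le7h.$$

In any fixed dimension at most $h$, at most $2^h\binom{8h}h\le2^{9h}$ integer vectors have $\ell_1$ norm at most $7h$. For fixed $e$ and $u$, the non-wild addresses of labels in $e$ thus give $u$ at most $2^{9h}$ different decorations.

Each of these is alive with probability at most $K\max_{l\in e}x_{l,u}$. Multiplying by $\omega_e\operatorname{len}(u)$ and summing bounds their expected cost by $2^{10h}\cdot2\,\mathrm{LP}$ per round. There are $O(h^3)$ rounds, which proves the lemma. ∎

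**Proof of Theorem 3.2.** The matrix $G=(2\,\mathrm{Id}-\Pi)^{-1}$ and the integer lengths can be computed exactly. The linear program has size polynomial in the input size and $L^h$. Solve it, round by Lemma 5.3, and build the tree by Lemma 5.1. By Lemma 5.2, the expected cost is at most $W+2^{O(h)}\mathrm{OPT}$. Finally, $W\le\mathrm{OPT}$ and $h\le\sqrt{\log s}+1$. ∎
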